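\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}{Definition}[section]
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\va}{\mathbf a}\newcommand{\vb}{\mathbf b}\newcommand{\vg}{\mathbf g}
\newcommand{\vx}{\mathbf x}\newcommand{\vu}{\mathbf u}\newcommand{\vv}{\mathbf v}
\newcommand{\ve}{\mathbf e}\newcommand{\TT}{\mathcal T}\newcommand{\WW}{\mathcal W}
\newcommand{\Ent}{\operatorname{Ent}}\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}\newcommand{\rank}{\operatorname{rank}}

\title{Phase retrieval with $4d-4$ discrete sub-Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
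\begin{document}
\maketitle

\begin{abstract}
A generic frame of $4d-4$ vectors in $\C^d$ has the phase retrieval property. Genericity says nothing about frames whose entries come from a fixed finite alphabet, and the published guarantees for such random frames need $Cd$ vectors with an unspecified constant $C$. We prove that exactly $4d-4$ vectors with independent complex ternary entries do phase retrieval with probability at least $1-e^{-cd}$. The same holds for every centered, isotropic, nondegenerate sub-Gaussian entry whose entropy exceeds $4\log_2(\pi/2)\approx2.606$ bits. Without the entropy assumption, $4d-2$ vectors suffice. We also treat real and complex Hermitian matrices of any fixed rank, where the generic measurement number suffices up to an explicit additive constant, which vanishes for large entropy.
\end{abstract}

\section{Introduction}

In crystallography and optics a detector records the moduli of linear measurements of a signal, and phase retrieval is the task of recovering the signal from them. Let $\F=\R$ or $\C$ and $\beta=\dim_\R\F$. A frame $\{\va_j\}_{j=1}^N$ in $\F^d$ has the \emph{phase retrieval (PR) property} if the numbers $|\va_j^*\vx|$ determine every $\vx\in\F^d$ up to a unimodular factor. We study the following question.

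\medskip\noindent
\textbf{The Measurement Number Problem.} \emph{Let the entries of $\va_1,\dots,\va_N$ be independent copies of a sub-Gaussian random variable $\xi$, possibly discrete. How large must $N$ be for the PR property to hold with high probability?}
\medskip

For generic frames the question is algebraic. In $\R^d$, $2d-1$ vectors are necessary and generically sufficient \cite{BCE}. In $\C^d$, $4d-4$ generic vectors suffice, and no smaller frame works when $d-1$ is a power of two \cite{CEHV}. For other $d$ at most $O(\log d)$ vectors can be saved \cite{HMW,WX}; see \cite{Vi,Li} for frames of $4d-5$ vectors. More generally, the generic number of measurements $\va_j^*X\va_j$ for Hermitian matrices $X$ of rank at most $r$ is the dimension of the set of their differences (see \cite{KW,WX}), namely
\begin{equation}\label{N0}
N_0=2rd-2r^2+r\quad(\F=\R),\qquad N_0=4rd-4r^2\quad(\F=\C).
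\end{equation}
These results apply when $\xi$ has a density. They give nothing for a fixed finite alphabet, because the exceptional frames are only known to lie on a hypersurface of degree exponential in $d$.

Discrete entries have been studied by probabilistic methods. Gao, Liu and Wang \cite{GLW} analyze a generalized spectral initialization followed by Wirtinger Flow for $O(d\log^2d)$ sub-Gaussian measurements. They also explore numerically how many measurements are needed, comparing continuous entries with ternary ones, and that comparison is the starting point of this paper. Stability and convex recovery from $Cd$ measurements are proved in \cite{EM,CCG,KL,KS}, and for heavy tails in \cite{HL}. These works give more than injectivity, but none of them identifies $C$.

Our objective is to show that discrete frames attain the generic number itself, with no lower order term. Throughout, $\xi$ is sub-Gaussian, $\E\xi=0$, $\E|\xi|^2=1$, and $\xi'$ is an independent copy of $\xi$.

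\medskip\noindent
\textbf{Conditions on the Entries:}
\begin{itemize}
\item[(A)] $|\xi|$ is not almost surely constant, and $|\E\xi^2|<1$ if $\F=\C$.
\item[(B)] $p:=\max\{\PP(\xi=0),\PP(\xi=\xi')\}<1/2$.
\end{itemize}
Condition (A) is necessary for the PR property, and (B) cannot be relaxed beyond its boundary case; see Section \ref{examples}. Let $\Ent(\xi)$ be the Shannon entropy of $\xi$ in bits, with $\Ent(\xi)=\infty$ unless $\xi$ is purely atomic. By (B) and Jensen's inequality, $\Ent(\xi)>1$. We prove that each of the following holds with probability at least $1-e^{-cd}$.
\begin{itemize}
\item If $\F=\C$ and $\E\xi^2=0$, the PR property holds as soon as
\[
N\ge 4d-4+\Big\lfloor \frac{4\log_2(\pi/2)}{\Ent(\xi)}\Big\rfloor
\]
(Theorem \ref{main}). The right side is never more than $4d-2$. It equals $4d-4$ for the complex ternary entries of \cite{GLW}.
\item Over either field, and for each fixed $r$, all Hermitian matrices of rank at most $r$ are determined as soon as $N\ge N_0+\lfloor 2\beta r/\Ent(\xi)\rfloor$ (Theorem \ref{general}).
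\end{itemize}

For $\F=\R$ and $r=1$, the complement property \cite{BCE} reduces the problem to the singularity of submatrices. The bounds of Jain, Sah and Sawhney \cite{JSS} then give $2d-1$ for finitely supported $\xi$ with $p<1/4$; see \cite{HSW} for sharper singularity asymptotics. No such reduction is available in the other cases, where we must show that a system of random quadratic equations with discrete coefficients, overdetermined by as little as one equation, has no real solution.

Several ideas come from the linear theory. We separate compressible from spread solutions as in \cite{RV}, and we use Tikhomirov's threshold argument \cite{Ti}. Restricting to typical rows in order to reach the Shannon entropy follows \cite{LT,JSS}. Theorem \ref{llt} is a multidimensional version of the inversion of randomness theorems of \cite{Ti,JSS}, with the exact Gaussian main term and a different, short proof. We combine it first with B\'ezout's inequality and then with a count of real solutions modeled on the Kac--Rice formula.

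Section 2 states this local limit theorem. Section 3 treats matrices of any fixed rank, and Section 4 proves the sharper result for complex phase retrieval. Section \ref{examples} gives examples and says what remains open. The local limit theorem is proved in Section \ref{proofllt}, and two auxiliary lemmas are in the Appendix.

\section{A Local Limit Theorem at the Entropy Scale}

Fix $r\ge1$, put $k=2r$ and $m=\beta k$, and identify $\F^k$ with $\R^m$. Fix a number $0<h<\Ent(\xi)$. Constants $c,C>0$ depend only on the law of $\xi$, on $r$ and on $h$; further dependence is shown by a subscript. The dimension $d$ is large in terms of all fixed parameters. \emph{With high probability} means with probability at least $1-e^{-c'd}$, where $c'>0$ may depend on all fixed parameters. We always have $|N-md|\le C$. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$.

Let $\va$ be a copy of $\va_1$. By (A) there is $\lambda>0$ with $\E(\re\bar w\xi)^2\ge\lambda|w|^2$ for all $w\in\F$. Let $\vg$ have independent centered Gaussian entries with the same real covariance as $\xi$. We use Lindeberg's central limit theorem (CLT) in the following form. Suppose $\|W\|_F$ is bounded and the rows of $W$ indexed by a set $I$ have norm $o(1)$. Then replacing $\va_I$ by $\vg_I$ changes $\E\phi(W^*\va)$ by $o(1)$, uniformly over $\phi$ with bounded supremum and Lipschitz norms.

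For $0<\tau<1$ let $\iota(z)=-\log_2\max\{\PP(|\xi-z|\le\tau),\tau\}$. By monotone convergence, $\E\iota(\xi)\uparrow\Ent(\xi)$ as $\tau\downarrow0$. Fix $\tau$ and $h'$ with $h<h'<\E\iota(\xi)$ and $\sup_z\PP(|\xi-z|\le\tau)<1$. The set of \emph{typical} vectors is
\[
\TT=\Big\{\vb\in\F^d:\ \sum_i\iota(b_i)\ge h'd,\ \ |\vb|^2\le2d\Big\}.
\]
Let $\Omega$ be the event that all $\va_j$ are typical and $\sum_j|\va_j^*\vu|^2\le CN|\vu|^2$ for all $\vu$. It has high probability by Bernstein's inequality and the standard norm bound \cite[Theorem 5.39]{Ve}. On $\Omega$, for all Hermitian $X$ and all $W$,
\begin{equation}\label{norm}
\frac1N\sum_j|\va_j^*X\va_j|\le C\sqrt{\rank X}\,\|X\|_F,\qquad \frac1N\sum_j|W^*\va_j|\le C\|W\|_F .
\end{equation}

\begin{defi}
Fix $c_*,\kappa\in(0,1/2)$. For $t\ge1$, let $\WW_t$ be the set of $W\in\F^{d\times k}$ for which there is a set $S$ of $\lceil\kappa d\rceil$ coordinates such that, with $P$ the coordinate projection onto $S^c$,
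\[
\|W\|\le t,\qquad \sigma_k(PW)\ge c_*/t,\qquad\text{every row of $PW$ has norm at most }t(c_*\kappa d)^{-1/2}.
\]
We call such an $S$ a witness for $W$.
\end{defi}

Let $\gamma$ be the Gaussian measure on $\F^{d\times k}$ with independent $N(0,1/d)$ real coordinates. For $f:\F^k\to[0,1]$ put
\[
\Lambda_f(W)=\E\big[\mathbf 1_\TT(\va)f(W^*\va)\big].
\]
The next theorem compares $W^*\va$ with a Gaussian vector on sets of volume as small as $2^{-hd}$.

\begin{theo}\label{llt}
Let $M,\varepsilon>0$. For all large $d$ the following holds. If $\delta\ge2^{-hd}$ and $f:\F^k\to[0,1]$ is Borel with $\int f\le\delta$, there is a set $\mathcal E_f$ with $\gamma(\mathcal E_f)\le e^{-Md}$ such that
\begin{equation}\label{llteq}
\Lambda_f(W)\le\sup_z\E f\big(z+(PW)^*\vg\big)+\varepsilon\delta
\end{equation}
for every $W\in\WW_4\setminus\mathcal E_f$ and every witness for $W$.
\end{theo}

The proof is given in Section \ref{proofllt}. The real covariance of $(PW)^*\vg$ is at least $\lambda c_*^2/16$. So for $\varepsilon=1$ the right side of \eqref{llteq} is at most $L_0\delta$, where $L_0$ \emph{does not depend on $M$}.

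\section{Generic Measurement Numbers for Sub-Gaussian Frames}

Call a Hermitian matrix $H$ a \emph{null matrix} if $\rank H\le k$, $\|H\|_F=1$ and $\va_j^*H\va_j=0$ for all $j$. We must show that there is none.

We detect approximate zeros with the following functions. Let $q$ be a real quadratic polynomial on $\R^n$, $n\le m$, whose quadratic part has operator norm in $[\eta,1]$. For $0<\delta\le1$ put
\[
\Delta_q(y)=\inf_z\big(|y-z|+|q(z)|^{1/2}\big),\qquad f_{q,\delta}(y)=(1+|y|)^{-n}\big(1+\Delta_q(y)/\delta\big)^{-2}.
\]
The function $\Delta_q$ is $1$-Lipschitz, and $\int f_{q,\delta}\le C_\eta\delta$ by Lemma \ref{tube}. Products of such functions will be bounded from below by the inequality $\prod_{j\le N}(1+x_j)\le(1+\frac1N\sum x_j)^N$ for $x_j\ge0$.

Given a null matrix $H$, let $S$ index its $\lceil\kappa d\rceil$ rows of largest norm, let $P$ project onto $S^c$, and let $P_S=I-P$. Every row of $PH$ has norm at most $(\kappa d)^{-1/2}$.

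\begin{lem}[Delocalization]\label{deloc}
There are $c_*,\kappa_*\in(0,1/2)$ such that for each fixed $\kappa\le\kappa_*$, with high probability every null matrix satisfies $\sigma_k(PH)\ge c_*$.
\end{lem}

\begin{proof}
We work on $\Omega$. Write $e^{o_\kappa d}$ for a factor at most $e^{\omega(\kappa)d}$, where $\omega(\kappa)\to0$ as $\kappa\to0$ with the other parameters fixed. There are $e^{o_\kappa d}$ choices of $S$. At any fixed accuracy, a bounded set of matrices of bounded rank and size $O(\kappa d)$ has a net with $e^{o_\kappa d}$ points. Nets are chosen inside the set they cover. The constants below do not depend on $\kappa$ or on the current $\delta$, and $\kappa_*$ is chosen last.

\emph{Step 1: $\sigma_1(PH)\ge c_1$.} Otherwise $H$ is within $Cc_1$ of $P_SHP_S$, and hence of a point $H'$ of a $c_1$-net of the Hermitian matrices on $S\times S$ with rank at most $k$ and norm in $[1/2,1]$. By \eqref{norm}, $\frac1N\sum|\va_j^*H'\va_j|\le Cc_1$. For small $c_1$ this has probability at most $e^{-cN}$, by Lemma \ref{small}(ii) and Hoeffding's inequality. There are $e^{o_\kappa d}$ choices of $H'$.

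\emph{Step 2: $\|PHP\|\ge\eta$.} Suppose $\|PHP\|<\delta^2$ with $\delta$ small, and put $B=PHP_S$. Then $\|B\|\ge c_1/2$. Compress $H$ to the span of the first $r+1$ right and left singular vectors of $B$. The result has the form $\left(\begin{smallmatrix}K_1&\Sigma\\ \Sigma&K_2\end{smallmatrix}\right)$, with $\|K_1\|\le1$, $\|K_2\|\le\delta^2$ and $\Sigma\succeq\sigma I$, where $\sigma=\sigma_{r+1}(B)$. It has size $2r+2$, so it has a kernel vector $(x,y)\ne0$. Then $\sigma|y|\le|x|$ and $\sigma|x|\le\delta^2|y|$, which gives $\sigma\le\delta$.

Truncating the singular value decomposition of $B$, we find that $H$ is within $C\delta$ of
\[
H'=K+ZV^*+VZ^* .
\]
Here $K=P_SHP_S$, and $V$ has $r$ orthonormal columns $\vv_i$ supported on $S$. The matrix $Z$ has $r$ orthogonal columns supported off $S$, the first of norm at least $c_1/2$. Also $\|Z\|_F\le1$, and the rows of $Z$ have norm at most $(\kappa d)^{-1/2}$. Replace $K,V,Z$ by points of $\delta$-nets with the same properties. There are $e^{o_\kappa d}$ choices of $(S,K,V)$ and $(C/\delta)^{\beta rd}$ choices of $Z$. By \eqref{norm},
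\begin{equation}\label{prod1}
\prod_j\big(1+|\va_j^*H'\va_j|/\delta\big)^{-2}\ge C^{-N}.
\end{equation}

Fix $p<p'<1/2$. Call $\va$ good if $|\vv_1^*\va|\ge\tau_1$ and $|V^*\va|\le1/\tau_1$. By Lemma \ref{small}(i), for a small constant $\tau_1$ this has probability at least $1-(p+p')/2$. So with high probability, for all net points $(S,V)$, at least $(1-p')N$ of the $\va_j$ are good.

Condition on the coordinates in $S$ of all $\va_j$. For good $\va$, the number $\va^*H'\va$ is a constant plus $2\re(\va^*w)$, where $w=ZV^*\va$ is fixed and supported off $S$, with $c\le|w|\le C$ and $\|w\|_\infty=o(1)$. By the CLT, $\E(1+|\va^*H'\va|/\delta)^{-2}\le C\delta$. By Markov's inequality, \eqref{prod1} holds for some net point with probability at most
\[
e^{o_\kappa d}\,C^d\,\delta^{(1-p')N-\beta rd}.
\]
The exponent of $\delta$ is at least $(1-2p')\beta rd-C$. So a small $\delta$ proves the claim, with $\eta=\delta^2$.

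\emph{Step 3: from $\sigma_l(PH)\ge c_l$ to $\sigma_{l+1}(PH)\ge c_{l+1}$, for $1\le l<k$.} Suppose $\sigma_{l+1}(PH)<\delta^2$. Let $U$ consist of the first $l$ left singular vectors of $PH$. It is supported off $S$, and its rows have norm at most $(\kappa d)^{-1/2}/c_l$. With $\Pi=P_S+UU^*$ we have $\|H-\Pi H\Pi\|_F\le C\delta^2$ and
\[
\va^*\Pi H\Pi\va=Q(\va_S,U^*\va).
\]
Here $Q$ is a Hermitian form on $\F^S\oplus\F^l$ with rank at most $k$ and Frobenius norm at most $1$. By Step 2 its $l\times l$ block has norm at least $\eta/2$.

Replace $Q$ by a point $Q'$ of a $\delta^2$-net and $U$ by a point $U'$ of a $\delta$-net, and put $q_j=Q'((\va_j)_S,\cdot)$. By \eqref{norm}, $\frac1N\sum|q_j(U^*\va_j)|\le C\delta^2$, and hence $\frac1N\sum\Delta_{q_j}(U'^*\va_j)\le C\delta$. Therefore $\prod_jf_{q_j,\delta}(U'^*\va_j)\ge C^{-N}$. Given the coordinates in $S$, each factor has expectation at most $C\delta$, by the CLT and Lemma \ref{tube}. The total probability is at most $e^{o_\kappa d}(C/\delta)^{\beta ld}(C\delta)^N$. Since $N\ge\beta ld+d-C$, a small $\delta$ proves the claim, with $c_{l+1}=\delta^2$.
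\end{proof}

From now on $c_*$ is the constant of Lemma \ref{deloc} and $\kappa\le\kappa_*$. On the event of that lemma, a null matrix has $k$ eigenvalues of modulus in $[c_*,1]$. Scaling its eigenvectors by the square roots of these moduli gives
\begin{equation}\label{factor}
H=WDW^*,\qquad D=\operatorname{diag}(\pm1),\qquad W\in\WW_1 .
\end{equation}
Indeed, $\|W\|\le1$, $\sigma_k(PW)\ge\sigma_k(PH)$, and $W$ equals $H$ times a matrix of norm at most $c_*^{-1/2}$.

Fix one of the finitely many $D$ and put $q(y)=y^*Dy$. Call $W$ a \emph{solution} if $q(W^*\va_j)=0$ for all $j$. Let
\[
f_\delta(y)=\max\big\{f_{q,\delta}(y),\ (1+|y|/\sqrt\delta)^{-m-1}\big\},\qquad\Lambda_\delta=\Lambda_{f_\delta}.
\]
The second term is needed only in Section 4. The function $f_\delta$ increases with $\delta$, and since $m\ge2$,
\begin{equation}\label{fdelta}
\int f_\delta\le C\delta,\qquad f_\delta(y+z)\le(1+|z|/\delta)^{m+2}f_\delta(y).
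\end{equation}
Put $\delta_0=c_*/(4\sqrt m)$, and let $\delta_*$ be the smallest number $2^{-i}\delta_0$ that is at least $2^{-hd}$.

\begin{lem}[Anti-concentration of Solutions]\label{anti}
There is a constant $L$ such that, with high probability, every solution $W\in\WW_2$ satisfies $\Lambda_{\delta_*}(W)\le L\delta_*$.
\end{lem}

\begin{proof}
Let $\Xi$ be uniform on the cube $\mathcal Q\subset\F^{d\times k}$ of matrices with real coordinates in $[-d^{-1/2},d^{-1/2}]$. For $W\in\WW_2$ and $\delta\le\delta_0$, the matrix $W'=W+\delta\Xi$ lies in $\WW_4$. Let $\nu$ be the law of $\va$ reweighted by $\mathbf 1_\TT(\vb)f_\delta(W^*\vb)$ and normalized, and put $X=\int(1+|\Xi^*\vb|)^{m+2}d\nu(\vb)$. By \eqref{fdelta} and Jensen's inequality,
\[
X^{-1}\le\Lambda_\delta(W')/\Lambda_\delta(W)\le X .
\]
Since $|\vb|^2\le2d$ on $\TT$, we have $\E X\le C$. So $X\le C_1$ on at least half of $\mathcal Q$.

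By Theorem \ref{llt}, $\Lambda_\delta\le L_1\delta$ on $\WW_4$ outside a set of measure $e^{-Md}$, for $\delta_*\le\delta\le\delta_0$, with $L_1$ independent of $M$. Put $L=\max\{1/\delta_0,C_1L_1\}$ and
\[
\mathcal B_\delta=\{W'\in\WW_4:\ L_1\delta<\Lambda_\delta(W')\le2C_1L\delta\},\qquad
Y_\delta=\int_{\mathcal B_\delta}\prod_j\mathbf 1_\TT(\va_j)f_\delta(W'^*\va_j)\,d\gamma(W').
\]
By independence of the $\va_j$, we have $\E Y_\delta\le e^{-Md}(2C_1L\delta)^N$.

Suppose $\Omega$ holds and a solution $W\in\WW_2$ has $\Lambda_{\delta_*}(W)>L\delta_*$. Take the largest $\delta=2^{-i}\delta_0$ with $\Lambda_\delta(W)>L\delta$. Then $\delta<\delta_0$, so $\Lambda_\delta(W)\le\Lambda_{2\delta}(W)\le2L\delta$. Thus half of the cube $W+\delta\mathcal Q$ lies in $\mathcal B_\delta$, and this half has $\gamma$-measure at least $(c\delta)^{md}$. On it $\Delta_q(W'^*\va_j)\le\delta|\Xi^*\va_j|$, so the integrand is at least $C^{-N}$ by \eqref{norm}. Hence $Y_\delta\ge C^{-d}\delta^{md}$.

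By Markov's inequality this has probability at most $C^d\delta^{N-md}e^{-Md}$. Since $\delta\ge2^{-hd}$ and $N-md\ge-C$, it is at most $e^{-d}$ for large $M$. There are $O(d)$ values of $\delta$.
\end{proof}

\begin{theo}\label{general}
Assume (A) and (B), fix $r\ge1$, and let $N\ge N_0+\lfloor2\beta r/\Ent(\xi)\rfloor$, with $N_0$ as in \eqref{N0}. For large $d$, with probability at least $1-e^{-cd}$, the map $X\mapsto(\va_j^*X\va_j)_{j\le N}$ is injective on Hermitian matrices of rank at most $r$.
\end{theo}

\begin{proof}
We may take $N=N_0+s$ with $s=\lfloor m/\Ent(\xi)\rfloor$. Choose $h<\Ent(\xi)$ with $(s+1)h>m$. For a fixed Hermitian $H$ let $\rho(H)=\PP(\va\in\TT,\ \va^*H\va=0)$. By \eqref{factor} and Lemma \ref{anti}, with high probability every null matrix satisfies
\[
\rho(H)\le(1+\sqrt{2d})^m\Lambda_{\delta_*}(W)\le\rho_0:=d^{C}2^{-hd}.
\]

Let $V$ be the variety of complex $d\times d$ matrices of rank at most $k$, taken symmetric when $\F=\R$. It is an irreducible cone of dimension $N_0$, and it is the image of the quadratic map $(A,B)\mapsto AB^T$, respectively $A\mapsto AA^T$. A generic affine subspace of codimension $N_0$ meets $V$ in $\deg V$ points. Its preimage is cut out by $N_0$ quadrics, so it has at most $2^{N_0}$ irreducible components by B\'ezout's inequality \cite[\S12.3]{Fu}. Hence $\deg V\le2^{N_0}$.

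Given a null matrix $H$, put $V_0=V$, and let $V_j$ be an irreducible component of $V_{j-1}\cap\{X:\va_j^*X\va_j=0\}$ containing $H$. These are cones, so $\dim V_N\ge1$. The dimension drops whenever $V_j\ne V_{j-1}$. Thus $V_j=V_{j-1}$ for all $j$ in some set $I$ of size $s+1$.

It follows that $V_N$ is obtained by cutting $V$ only with the hyperplanes indexed by $j\notin I$, choosing a component each time. The sum of the degrees of the components never increases in this process. So $V_N$ belongs to a list of at most $\deg V$ varieties determined by $(\va_j)_{j\notin I}$. In each listed variety that contains a Hermitian matrix with $\rho\le\rho_0$, fix one such matrix. All $\va_j$ with $j\in I$ must be typical and annihilate the matrix fixed in $V_N$. The probability that this happens for some $I$ and some listed variety is at most
\[
\binom N{s+1}2^{N_0}\rho_0^{\,s+1}\le d^{C}\,2^{(m-(s+1)h)d}.\qedhere
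\]
\end{proof}

\section{Complex Phase Retrieval with $4d-4$ Measurements}

For $\F=\C$ and $r=1$, Theorem \ref{general} gives $4d-4$ when $\Ent(\xi)>4$, which misses the ternary alphabet. The loss comes from the B\'ezout factor $2^{4d}$, which also counts non-Hermitian solutions. In this section we replace it by $(\pi/2)^{4d}$. Two lemmas supply the constant. For $0<\alpha<\pi/2$ and $y\in\C^2$ let
\[
\ell(y)=|y_1|\sin\alpha-|y_2|\cos\alpha .
\]
Note that $|\ell(y)|$ is the distance from $y$ to the cone $\{\ell=0\}$.

\begin{lem}[Gaussian Area of the Cone]\label{cone}
Let $g_0$ be standard Gaussian in $\R^4=\C^2$. For all $z\in\C^2$ and all $\alpha$, the density of $\ell(z+g_0)$ at $t$ is at most $\sqrt{\pi/8}+C|t|$.
\end{lem}

\begin{proof}
The moduli of the two coordinates of $z+g_0$ are independent, and their densities $p_1,p_2$ are Lipschitz uniformly in $z$. So the density in question is $C$-Lipschitz. Its value at $0$ is $\int_0^\infty p_1(u\cos\alpha)p_2(u\sin\alpha)\,du$.

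A noncentral $\chi^2$ law with two degrees of freedom is a Poisson mixture of central ones with $2,4,6,\dots$ degrees of freedom. Hence each $p_i$ is a mixture of the densities $u^{2x}e^{-u^2/2}/(2^{x-1/2}\Gamma(x+\frac12))$ with $x\in\{\frac12,\frac32,\dots\}$. For components $x$ and $y$ the integral equals
\[
\sqrt2\,\cos^{2x}\!\alpha\,\sin^{2y}\!\alpha\,\frac{\Gamma(x+y+\frac12)}{\Gamma(x+\frac12)\Gamma(y+\frac12)}\le\sqrt2\,e^{G(x+y)-G(x)-G(y)},
\]
where $G(x)=\log\Gamma(x+\frac12)-x\log x$ and we maximized over $\alpha$. Now $G''(x)=\sum_{n\ge0}(x+n+\frac12)^{-2}-1/x<0$. So the bound decreases in each variable, and at $x=y=\frac12$ it equals $\sqrt{\pi/8}$.
\end{proof}

For unit vectors $n_1,\dots,n_N\in\C^2$ define a real linear map $T:\C^{d\times2}=\R^{4d}\to\R^N$ by $(T\Xi)_j=\re(n_j^*\Xi^*\va_j)$.

\begin{lem}[Jacobian Bound]\label{jac}
For every $\varepsilon>0$ there is $\zeta>0$ such that with high probability, simultaneously for all $n_1,\dots,n_N$,
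\[
\det(T^TT+\zeta dI)\le(d/e)^{4d}e^{\varepsilon d}.
\]
\end{lem}

\begin{proof}
We work on $\Omega$. Let $b$ be a large integer and $\theta=1/b$, and write $\omega$ for quantities that tend to $0$ with $\theta$. Moving each $n_j$ to a $c\zeta$-net of the sphere changes $T^TT$ by at most $\zeta d$ in norm. There are $e^{C_\zeta d}$ choices of net points. So it suffices to bound $\det(T^TT+2\zeta dI)$ for fixed net points, outside an event of probability $e^{-c_\theta d\log d}$.

The rows of $T$ are $t_j=\va_jn_j^*$, and $|t_j|^2\le2d$. Let $\Gamma_I$ be the Gram determinant of $(t_j)_{j\in I}$. Then
\[
\det(T^TT+2\zeta dI)=\sum_{|I|\le4d}(2\zeta d)^{4d-|I|}\,\Gamma_I .
\]
By Hadamard's inequality, the terms with $|I|\le4(1-\theta)d$ sum to at most $(d/e)^{4d}$ if $\zeta$ is small in terms of $\theta$. There are $e^{\omega d}$ other terms. It is therefore enough to show $\Gamma_I\le d^{|I|}e^{-4d+\omega d}$ for each of them, and we may assume $\Gamma_I\ne0$.

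The covariance of $t_j$ is $I_d\otimes C_j$, where $C_j$ is a real $4\times4$ matrix of trace $1$ depending only on $n_j$. Let $\bar C$ be the average of the $C_j$ over $I$, and put $R^2=I_d\otimes(4\bar C+\theta I_4)$. The product of the $|I|$ largest eigenvalues of $R^2$ is at most $(\operatorname{tr}R^2/|I|)^{|I|}\le e^{\omega d}$. So $\Gamma_I$ is at most $e^{\omega d}$ times the Gram determinant of the vectors $R^{-1}t_j$.

Sort $I$ by the value of $n_j$ and deal it cyclically into $b$ blocks. The average of $C_j$ over each block is $\bar C+o(1)$, so the average covariance of $R^{-1}t_j$ over each block is at most $\frac14I$. Let $P_l$ project onto the orthogonal complement of the vectors $R^{-1}t_i$ in the first $l-1$ blocks. For $j$ in block $l$ put $X_j=|P_lR^{-1}t_j|^2$. Then $\Gamma_I\le e^{\omega d}\prod_jX_j$, and $X_j\le2d/\theta$ on $\Omega$.

Given the earlier blocks, the $X_j$ in block $l$ are independent quadratic forms with variance at most $C_\theta d$. Each exceeds its conditional mean by $\theta d/2$ with probability at most $C_\theta/d$. Outside an event of probability $e^{-c_\theta d\log d}$, this happens for at most a fraction $\theta^2/4$ of each block. The average of $X_j$ over block $l$ is then at most
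\[
\tfrac14\rank P_l+\theta d\le d\Big(\frac{b-l+1}b+3\theta\Big).
\]
Apply the arithmetic--geometric mean inequality in each block. The claim follows because $\frac1b\sum_{i=1}^b\log(i/b+3\theta)\to\int_0^1\log x\,dx=-1$.
\end{proof}

\begin{theo}\label{main}
Let $\F=\C$, and assume (A), (B) and $\E\xi^2=0$. If
\[
N\ge4d-4+\big\lfloor4\log_2(\pi/2)/\Ent(\xi)\big\rfloor,
\]
then for large $d$ the frame $\{\va_j\}_{j=1}^N$ has the PR property with probability at least $1-e^{-cd}$.
\end{theo}

\begin{proof}
Take $r=1$ and $N=4d-4+s$, where $s$ is the integer part in the statement. Choose $h<\Ent(\xi)$ with $(s+1)h>4\log_2(\pi/2)$, and put $\delta=\delta_*$. Let $\varepsilon$ be small, take $\zeta$ from Lemma \ref{jac}, and let $\kappa$ be small in terms of $\varepsilon$. We work on $\Omega$ and on the events of Lemmas \ref{deloc}, \ref{anti} and \ref{jac}.

If a null matrix exists, \eqref{factor} gives a solution $W\in\WW_1$ with a witness $S$. We may assume $D=\operatorname{diag}(1,-1)$, because a solution for $D=\pm I$ has $W^*\va_j=0$ for all $j$. We shall construct a random integral which is then much larger than its mean.

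\emph{Step 1: normalization.} Approximate $(W^*PW)^{1/2}$ from a finite net and multiply on the left by a suitable unitary matrix. This gives a matrix $B$, from a finite set depending only on $\varepsilon$ and $c_*$, such that $\|B^{\pm1}\|\le C$, $BDB^*$ is diagonal, and
\[
\|U^*PU-I\|\le\varepsilon/2\quad\text{for }U=WB^{-1}.
\]
The equation $q(B^*y)=0$ now reads $\ell(y)=0$, with $\alpha$ bounded away from $0$ and $\pi/2$. There are at most $e^{\varepsilon d}$ pairs $(S,B)$, and we fix one. Define
\[
f(y)=1\ \text{ if }|y|\le2\sqrt\delta,\qquad f(y)=(1+\varepsilon|y|)^{-4}e^{-\ell(y)^2/2\delta^2}\ \text{ otherwise}.
\]
Then $f(y)\le C_\varepsilon f_\delta(B^*y)$. Let $\mathcal U$ be the set of $U\in\C^{d\times2}$ such that $UB\in\WW_4$ with witness $S$, $\|U^*PU-I\|\le\varepsilon$, and $\Lambda_f(U)\le K_\varepsilon\delta$. The constant $K_\varepsilon$ is fixed in Step 3. With Lebesgue measure $dU$, put
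\[
Y=\int_{\mathcal U}\prod_j\mathbf 1_\TT(\va_j)f(U^*\va_j)\,dU .
\]

\emph{Step 2: the mean of $Y$.} Since $\E\xi^2=0$, for $U\in\mathcal U$ the real covariance of $(PU)^*\vg$ lies between $\frac{1-\varepsilon}2I$ and $\frac{1+\varepsilon}2I$. Its density is therefore at most $1+C\varepsilon$ times that of $N(0,\frac{1+\varepsilon}2I)$. By Lemma \ref{cone},
\[
\sup_z\E f\big(z+(PU)^*\vg\big)\le(1+C\varepsilon)\sqrt2\cdot\sqrt{\pi/8}\cdot\sqrt{2\pi}\,\delta=(1+C\varepsilon)\frac{\pi\delta}{\sqrt2}.
\]
Apply Theorem \ref{llt} to $f\circ(B^*)^{-1}$, whose integral is at most $C_\varepsilon\delta$, with $\varepsilon/C_\varepsilon$ in place of $\varepsilon$. It gives $\Lambda_f(U)\le(1+C\varepsilon)\pi\delta/\sqrt2$ on $\mathcal U$, except on a set of volume at most $C^dd^{-2d}e^{-Md}$. On that set we use $\Lambda_f\le K_\varepsilon\delta$, and we take $M$ large in terms of $K_\varepsilon$.

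A ball of radius $\rho$ in $\R^n$ has volume at most $(2\pi e\rho^2/n)^{n/2}$. On $\mathcal U$ we have $\|PU\|_F^2\le2+2\varepsilon$ and $\|P_SU\|_F\le C$. So for small $\kappa$ the volume of $\mathcal U$ is at most $(\pi e/d)^{2d}e^{C\varepsilon d}$. Hence
\begin{equation}\label{upper}
\E Y=\int_{\mathcal U}\Lambda_f(U)^N\,dU\le e^{C\varepsilon d}\Big(\frac{\pi e}d\Big)^{2d}\Big(\frac{\pi^2}2\Big)^{2d}\delta^N .
\end{equation}

\emph{Step 3: the contribution of one solution.} Let $U$ be such that $UB\in\WW_2$ is a solution with witness $S$ and $\|U^*PU-I\|\le3\varepsilon/4$. Put $y_j=U^*\va_j$. Let $n_j=\nabla\ell(y_j)$ if $|y_j|>\sqrt\delta$, and let $n_j$ be any unit vector otherwise. Let $\Xi$ be the Gaussian matrix with density proportional to $\exp(-\frac12|T\Xi|^2-\frac12\zeta d\|\Xi\|_F^2)$.

The covariance of $\Xi$ is at most $(\zeta d)^{-1}I$. Thus $\E\|\Xi\|_F^2\le4/\zeta$, and $\E_\Xi\Lambda_f(U+\delta\Xi)\le C_\varepsilon\delta$ by \eqref{fdelta} and Lemma \ref{anti}. For a suitable $K_\varepsilon$, with probability at least $1/2$ we therefore have $\|\Xi\|_F\le K_\varepsilon$ and $U+\delta\Xi\in\mathcal U$.

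For such $\Xi$, each $y_j$ moves by at most $K_\varepsilon\delta\sqrt{2d}=o(\sqrt\delta)$. If $|y_j|\le\sqrt\delta$, then $f=1$ at the new point. Otherwise the Hessian of $\ell$ is $O(\delta^{-1/2})$ along the way, so
\[
\ell(y_j+\delta\Xi^*\va_j)=\delta(T\Xi)_j+O_\varepsilon(d\delta^{3/2}).
\]
Since $\delta$ is exponentially small, this and \eqref{norm} show that the integrand of $Y$ at $U+\delta\Xi$ is at least $e^{-C\varepsilon d}e^{-|T\Xi|^2/2}$. By Lemma \ref{jac}, the ball of radius $K_\varepsilon\delta$ around $U$ contributes to $Y$ at least
\begin{equation}\label{lower}
\tfrac12e^{-C\varepsilon d}\,\delta^{4d}(2\pi)^{2d}\det(T^TT+\zeta dI)^{-1/2}\ge e^{-C\varepsilon d}\Big(\frac{2\pi e}d\Big)^{2d}\delta^{4d}.
\end{equation}

\emph{Step 4: symmetries.} The matrices $A\in\C^{2\times2}$ with $ADA^*=tD$ for some $t>0$ form a Lie group of real dimension $5$, and $WA$ is a solution for each of them. If $\|A-I\|\le c\varepsilon$, then $WAB^{-1}$ satisfies the hypotheses of Step 3. We can choose $c_\varepsilon(d\delta)^{-5}$ such $A$ at mutual distance at least $d\delta$. Since $\sigma_2(W)\ge c_*$, the corresponding balls of radius $K_\varepsilon\delta$ are disjoint. So $Y$ is at least $c_\varepsilon(d\delta)^{-5}$ times the right side of \eqref{lower}.

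By \eqref{upper}, Markov's inequality and a union bound over $(S,B)$, this has probability at most
\[
e^{C\varepsilon d}\Big(\frac\pi2\Big)^{4d}\delta^{N-4d+5}\le e^{C\varepsilon d}\Big(\frac\pi2\Big)^{4d}2^{-(s+1)hd}.
\]
By the choice of $h$, this is exponentially small when $\varepsilon$ is small.
\end{proof}

\section{Examples and Limitations}\label{examples}

The table lists sufficient numbers for the PR property given by Theorems \ref{general} and \ref{main}. Rescaling $\xi$ has no effect on this property.

\begin{center}
\begin{tabular}{lcccc}
\hline
Law of the entries&$\F$&$p$&$\Ent(\xi)$&$N$\\ \hline
uniform on $\{0,\pm1\}+i\{0,\pm1\}$ \cite{GLW}&$\C$&$1/9$&$3.17$&$4d-4$\\
octanary law of \cite{CLS}&$\C$&$0.17$&$2.72$&$4d-4$\\
uniform on $\{0,\pm1,\pm i\}$&$\C$&$1/5$&$2.32$&$4d-3$\\
uniform on $\{0,\pm1,\pm2\}$&$\R$&$1/5$&$2.32$&$2d-1$\\
uniform on $\{0,\pm1\}$ \cite{GLW}&$\R$&$1/3$&$1.58$&$2d$\\ \hline
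\end{tabular}
\end{center}

In particular, when $d-1$ is a large power of two, all but an exponentially small fraction of the complex ternary frames of $4d-4$ vectors have the PR property. By \cite{CEHV}, no frame with fewer vectors has it.

If $|\xi|$ is constant, $\ve_1$ and $\ve_2$ give the same measurements. If $\F=\C$ and $|\E\xi^2|=1$, so do $\vx$ and $\bar\vx$. Thus (A) is necessary, as observed in \cite{KS}. If $p>1/2$, then $\vu=\ve_1$ or $\vu=\ve_1-\ve_2$ is orthogonal to about $pN$ of the $\va_j$. The matrices $\vu\vv^*+\vv\vu^*$ form a real linear space of dimension at least $\beta d-1$, and only the remaining vectors constrain it. So for some $c>0$ the PR property fails with high probability when $N\le(2\beta+c)d$.

We have not treated the boundary case $p=1/2$. We also do not prove that the one or two extra vectors in Theorem \ref{main} can be removed at low entropy. Our theorems concern injectivity, and we make no claim about efficient reconstruction at these measurement numbers.

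\section{Proof of Theorem \ref{llt}}\label{proofllt}

We begin with a moment bound. In it $\|\phi\|_\infty$ denotes the supremum.

\begin{lem}\label{moment}
Let $G\sim\gamma$, let $G_I$ consist of its rows in a set $I$, and let $t\ge1$ be an integer. Let $\nu$ be a measure on $\F^I$ of mass at most $1$ such that $\nu\{\vb:\dist(\vb,V)\le\tau/4\}\le\rho$ for every subspace $V$ of dimension less than $t$. Then for Borel $\phi\ge0$ and every $z\in\F^k$,
\[
\E\Big(\int\phi(z+G_I^*\vb)\,d\nu(\vb)\Big)^t\le\Big(d^m\min\{\|\phi\|_1,\|\phi\|_2\}+\rho\|\phi\|_\infty\Big)^t .
\]
\end{lem}

\begin{proof}
Expand the power as an integral over $\vb_1,\dots,\vb_t$, and let $V$ be the span of the first $t-1$ vectors. If $\dist(\vb_t,V)>\tau/4$, then given the restriction of $G_I^*$ to $V$, the vector $G_I^*\vb_t$ is Gaussian with density at most $d^m$. The last factor then has conditional mean at most $d^m\min\{\|\phi\|_1,\|\phi\|_2\}$. The remaining $\vb_t$ have measure at most $\rho$. Integrate over $\vb_t$ and repeat.
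\end{proof}

\begin{proof}[Proof of Theorem \ref{llt}]
Choose $0<\mu<1/4$ with $3\mu\sup\iota\le h'-h$. Let $W\in\WW_4$ have witness $S$. For a uniformly random $J\subset S^c$ of size $\lceil\mu d\rceil$, the matrix $W_J^*W_J$ has mean at least $(\mu c_*^2/16)I$, and its entries have variance $O(1/d)$. So for some such $J$,
\begin{equation}\label{J}
W_J^*W_J\succeq(\mu c_*^2/32)I,\qquad\text{the rows of $W_J$ have norm at most }4(c_*\kappa d)^{-1/2}.
\end{equation}
There are at most $2^d$ sets $J$. It therefore suffices to fix $J$ and find an exceptional set of measure at most $e^{-(M+1)d}$ among the matrices satisfying \eqref{J}.

Split the other coordinates into $I_1$ and $I_3$ with $|I_3|=|J|$. For $G\sim\gamma$, let $Y_1,Y_2,Y_3$ be the contributions of $I_1,J,I_3$ to $G^*\va$. The first block will bring $f$ down to height about $\delta$. The second makes it Gaussian up to an error that is small in $L^2$, and the third makes that error small at the point we need.

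If $\va\in\TT$, then $\sum_{i\in I_1}\iota(a_i)\ge hd$ and $|\va|^2\le2d$. Let $\nu_1$ be the law of $\va_{I_1}$ restricted to $\{\sum\iota(b_i)\ge hd,\ |\vb|^2\le2d\}$. Let $\nu_3$ be the law of $\va_{I_3}$ restricted to $\{|\vb|^2\le2d\}$. For any set $A\subset\F$ of diameter at most $\tau$, the definition of $\iota$ gives $\E[2^{\iota(\xi)}\mathbf 1_A(\xi)]\le1$. So a ball of radius $\tau/2$ has $\nu_1$-measure at most $2^{-hd}\le\delta$. By the choice of $\tau$, such a ball has $\nu_3$-measure at most $e^{-c_0d}$ for some $c_0>0$. The vectors of norm at most $\sqrt{2d}$ within $\tau/4$ of a subspace of dimension less than $t$ are covered by $d^{C_t}$ such balls. Thus Lemma \ref{moment} applies with
\[
\rho=d^{C_t}\delta\ \text{ for }\nu_1,\qquad\rho=d^{C_t}e^{-c_0d}\ \text{ for }\nu_3 .
\]
This is a version of Odlyzko's observation \cite{Od} that a subspace of small dimension contains few sign vectors. Below we choose an integer $n$, then $\eta>0$, then $t$, none of them depending on $f$, $\delta$ or $d$.

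\emph{Block 1.} Put $f_1(z)=\int f(z+G_{I_1}^*\vb)\,d\nu_1(\vb)$. Then $\int f_1\le\delta$ and
\begin{equation}\label{start}
\Lambda_f(G)\le\int\E_\va f_1(Y_2+G_{I_3}^*\vb)\,d\nu_3(\vb).
\end{equation}
By Lemma \ref{moment}, $\E_Gf_1(z)^t\le d^{C_t}\delta^t$ for every $z$. Let $\tilde f_1=\min\{f_1,e^{\eta d}\delta\}$. Then
\[
\E_G(f_1-\tilde f_1)(z)\le d^{C_t}e^{-\eta(t-1)d}\delta .
\]
Since $G_{I_1}$ is independent of the other blocks, replacing $f_1$ by $\tilde f_1$ in \eqref{start} costs at most $\varepsilon\delta/4$, outside a set of measure $(4/\varepsilon)d^{C_t}e^{-\eta(t-1)d}$.

\emph{Block 2.} Put $f_2(z)=\E_\va\tilde f_1(z+Y_2)$ and $F(z)=\E_\vg\tilde f_1(z+G_J^*\vg_J)$. The characteristic function of $Y_2$ is
\[
\Phi(\theta)=\prod_{i\in J}\varphi((G\theta)_i),\qquad\varphi(w)=\E e^{i\re(\bar w\xi)}.
\]
Let $\Phi_g$ be that of $G_J^*\vg_J$. For small $|w|$ we have $|\varphi(w)|\le e^{-\lambda|w|^2/4}$. So there are $R,c'>0$, independent of $d$ and $M$, such that \eqref{J} implies $|\Phi(\theta)|\le e^{-c'|\theta|^2}$ for $|\theta|\le R\sqrt d$. Together with the CLT on compact sets, this gives
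\[
\int\big|\Phi(\theta)\mathbf 1_{|\theta|\le R\sqrt d}-\Phi_g(\theta)\big|\,d\theta=o(1)
\]
uniformly under \eqref{J}. Write $f_2=f_{\rm low}+f_{\rm high}$ by cutting its Fourier transform at $|\theta|=R\sqrt d$. Since $\|\tilde f_1\|_1\le\delta$, Fourier inversion gives $|f_{\rm low}-F|\le\varepsilon\delta/4$ everywhere. Hence
\[
f_3:=(f_2-F-\varepsilon\delta/4)_+\quad\text{satisfies}\quad\|f_3\|_\infty\le e^{\eta d}\delta,\qquad\|f_3\|_2\le\|f_{\rm high}\|_2 .
\]

Let $X_n$ be a sum of $n$ independent copies of $\xi-\xi'$; its characteristic function is $|\varphi|^{2n}$. The entries $(G\theta)_i$ are independent Gaussians whose real coordinates have variance $|\theta|^2/d$. So for $|\theta|>R\sqrt d$,
\[
\E_G|\Phi(\theta)|^{2n}=\big(\E e^{-|\theta|^2|X_n|^2/2d}\big)^{|J|}\le\big(\E e^{-R^2|X_n|^2/2}\big)^{\mu d}\le e^{-(M+3)d}.
\]
The last inequality holds for a large fixed $n$, since $|X_n|\to\infty$ in probability. We have $\|\tilde f_1\|_2^2\le e^{\eta d}\delta^2$, and $\tilde f_1$ is independent of $G_J$. By Plancherel's theorem and Jensen's inequality,
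\[
\E_G\|f_{\rm high}\|_2^{2n}\le(e^{\eta d}\delta^2)^ne^{-(M+3)d}.
\]
So $\|f_{\rm high}\|_2^2\le e^{(\eta-1/n)d}\delta^2$ outside a set of measure $e^{-(M+2)d}$.

\emph{Block 3.} Take $\eta=\min\{1/(4n),c_0/3\}$. Condition on $G_{I_1}$ and $G_J$ such that \eqref{J} and the last bound hold. Then $\|f_3\|_2\le e^{-3\eta d/2}\delta$ and $e^{-c_0d}\|f_3\|_\infty\le e^{-2\eta d}\delta$. By Lemma \ref{moment}, the $t$-th moment of $\int f_3(G_{I_3}^*\vb)\,d\nu_3(\vb)$ is at most $(e^{-\eta d}\delta)^t$. So this integral is at most $\varepsilon\delta/4$ outside a set of measure $(4/\varepsilon)^te^{-\eta td}$.

Choose $t$ with $\eta(t-1)\ge M+2$. The three exceptional sets then have total measure at most $e^{-(M+1)d}$. Outside them, for $G$ satisfying \eqref{J},
\[
\Lambda_f(G)\le\E F(Y_3)+\tfrac34\varepsilon\delta\le\E f(Y_1+G_J^*\vg_J+Y_3)+\tfrac34\varepsilon\delta .
\]
By \eqref{J} and $\int f\le\delta$, the function $\delta^{-1}\E f(\,\cdot+G_J^*\vg_J)$ has supremum and Lipschitz norms bounded independently of $d$ and $f$. If $G\in\WW_4$ has a witness $S$ disjoint from $J$, the CLT lets us replace all remaining coordinates of $\va$ outside $S$ by Gaussians, at a cost of $\varepsilon\delta/4$. Conditioning on $\va_S$ gives \eqref{llteq}.
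\end{proof}

\appendix
\section{Auxiliary Lemmas}

\begin{lem}\label{small}
(i) $\displaystyle\lim_{t\downarrow0}\ \sup_{d}\ \sup_{|\vu|=1}\PP(|\vu^*\va|\le t)\le p$.

(ii) $\PP(|\va^*H\va|\ge c\|H\|_F)\ge c$ for every Hermitian $H$ of rank at most $k$.
\end{lem}

\begin{proof}
(i) Take $t_n\to0$ and sums $\sum_iu_{n,i}\xi_i$ with $\sum_i|u_{n,i}|^2=1$ and $|u_{n,1}|\ge|u_{n,2}|\ge\cdots$. Along a subsequence, $u_{n,1}\to u_1$, $u_{n,2}\to u_2$, and the sum over $i\ge3$ converges in law to some $X$. The upper limit of the probabilities is at most $\PP(u_1\xi_1+u_2\xi_2+X=0)$.

If $u_2\ne0$, condition on $X$. The Cauchy--Schwarz inequality bounds this probability by $\sum_z\PP(\xi=z)^2=\PP(\xi=\xi')$. If $u_2=0$, then $X$ is Gaussian with $\E|X|^2=1-|u_1|^2$. The probability is then $0$ if $|u_1|<1$, and $\PP(\xi=0)$ if $|u_1|=1$.

(ii) The terms of
\[
\va^*H\va-\operatorname{tr}H=\sum_iH_{ii}(|\xi_i|^2-1)+\sum_{i<l}2\re(H_{il}\bar\xi_i\xi_l)
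\]
are uncorrelated. Their variances are $H_{ii}^2\operatorname{Var}|\xi|^2$ and at least $4\lambda|H_{il}|^2$, respectively. By (A), $\E(\va^*H\va)^2\ge c\|H\|_F^2$. Since the rank is bounded and $\va$ is sub-Gaussian, $\E(\va^*H\va)^4\le C\|H\|_F^4$. Now apply the Paley--Zygmund inequality.
\end{proof}

\begin{lem}\label{tube}
Let $q$ be a real quadratic polynomial on $\R^n$, $n\le m$, whose quadratic part has operator norm in $[\eta,1]$. Then $\int f_{q,\delta}\le C_\eta\delta$.
\end{lem}

\begin{proof}
If $\Delta_q(y)<t$, Taylor's formula at $y$ gives $|q(y)|\le t|\nabla q(y)|+2t^2$. So either $|q(y)|\le4t^2$, or $0<|q(y)|\le2t\sqrt n\,|\partial_iq(y)|$ for some $i$.

The first set meets each line parallel to a top eigenvector of the quadratic part in length at most $Ct/\sqrt\eta$. On a line parallel to $\ve_i$, the second condition places $y$ within $4t\sqrt n$ of one of the at most two complex roots of the restriction of $q$, so again the length is at most $Ct$. The weight $(1+|y'|)^{-n}$ is integrable over $y'\in\R^{n-1}$. Hence $\int_{\Delta_q<t}(1+|y|)^{-n}dy\le C_\eta t$, and
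\[
\int f_{q,\delta}\le\int_0^\infty2(1+u)^{-3}\,C_\eta u\delta\,du\le C_\eta\delta.\qedhere
\]
\end{proof}

\end{document}
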